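\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathcal R}
\newcommand{\M}{\mathcal M}

\title{How far from the nearest solution does gradient flow land in overparameterized quadratic networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient flow on the population risk of a quadratic teacher--student network with Gaussian inputs, teacher width $p^*$, student width $p\ge p^*$ and input dimension $N>p^*$. When the teacher and the initial student are both orthonormal, the flow selects the zero-loss solution nearest to its starting point. We ask by what factor this rule can fail, over all initializations whose overlap with the teacher has full rank. For an orthonormal teacher, the selected solution is at most $\sqrt5$ times as far away as the nearest one. For an arbitrary teacher with distinct positive eigenvalues $\mu_1>\dots>\mu_m$, the worst factor lies between $\sqrt{2\kappa-1}$ and $4\sqrt\kappa+22$, where $\kappa=\max_k\sum_{j\ge k}\mu_j/\mu_k$. Multiplicities do not count, so an arbitrarily small perturbation of an orthonormal teacher can raise the worst factor from a constant to order $\sqrt{p^*}$. The cause is a cascade in which one missing feature displaces all the other neurons. Long cascades need tiny overlaps. For teachers of bounded condition number, the factor is $O((\log(1/\sigma))^{1/4})$ as the smallest normalized overlap $\sigma$ tends to zero, uniformly in the widths, and the exponent $1/4$ is optimal.
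\end{abstract}

\section{Introduction}

We consider a two-layer network with quadratic activation that learns a teacher of the same type by gradient flow on the population risk. Rotating the hidden units does not change the output, so the zero-loss weights form a manifold, and training must choose one of its points. Bocchi, Regimbeau, Lucibello, Saglietti and Cammarota \cite{bocchi} found a simple rule for this choice: the flow ends at the solution nearest to the initialization. Their argument uses two orthogonality assumptions, and we ask what remains of the rule without them.
\begin{enumerate}
\item \emph{The student.} If the initial weights are arbitrary, as they are after training on another task, is the selected solution still comparable in distance to the nearest one?
\item \emph{The teacher.} If the teacher is not orthonormal, which of its properties controls the error of the rule?
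\end{enumerate}
We measure the error by the distance from the initialization to the selected solution, divided by the distance to the nearest solution.

This ratio is understood in several simpler situations. It equals one for linear least squares. It is at most two for convex losses, because gradient flow does not increase the distance to any minimizer. Oymak and Soltanolkotabi \cite{oymak} bounded it for nonlinear least squares by a multiple of the condition number of the Jacobian, assuming that the Jacobian stays nondegenerate on a ball that contains the trajectory. Gupta, Balakrishnan and Ramdas \cite{gupta} bounded path lengths under hypotheses such as convexity or the Polyak--\L ojasiewicz inequality. These hypotheses do not give uniform control near saddles, which is where the worst behavior below occurs.

For quadratic networks, much is known about the \emph{function} computed by the student. It solves a Riccati equation, integrated for Oja's flow by Yan, Helmke and Moore \cite{yan} and for the present risk by Martin, Bach and Biroli \cite{martin}. Escape times \cite{arnaboldi}, scaling laws \cite{benarous} and the quotient geometry of the dynamics \cite{cheng} have also been studied. All solutions of our problem compute the same function, so these results do not locate the final weights. A related question arises in optimal transport. For square invertible weights, and with the trace term of the risk removed, the inverse weight matrix follows the Kim--Milman flow between Gaussians \cite{kim}. Tanana \cite{tanana} showed that the Kim--Milman map is in general not the optimal one, so an exact nearest-solution rule should not be expected for general teachers.

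Here we determine the worst-case ratio for every teacher, up to universal constants. It is at most $\sqrt5$ for the teacher of \cite{bocchi} (Theorem~\ref{thm:flat}). In general, its square is comparable to the largest number of \emph{distinct} teacher eigenvalues within a factor of two of one another (Theorem~\ref{thm:main}). The student width, the dimension and the condition number do not enter this estimate. For well-conditioned teachers we also find how small an overlap is needed to make the ratio large (Theorem~\ref{thm:log}). To our knowledge, these are the first bounds on the ratio that cover every trajectory converging to a solution. They concern population gradient flow, the small learning rate regime analyzed in \cite{bocchi}.

\section{The model}

We absorb all normalizing factors into the weights. On a standard Gaussian input $x\in\mathbb R^N$, the teacher and the student output
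\[
y(x)=|W^*x|^2=x^TAx,\qquad \hat y(x)=|Wx|^2,
\]
where $W^*\in\mathbb R^{p^*\times N}$ has rank $p^*$, $A=W^{*T}W^*$ and $W\in\mathbb R^{p\times N}$. Throughout, $p\ge p^*$ and $N>p^*$. We write $P$ for the orthogonal projector onto $\ran A$, and $\mu_1>\dots>\mu_m$ for the distinct positive eigenvalues of $A$. The orthonormal teacher of \cite{bocchi} is $A=P/p^*$. Matrix norms and inner products are Frobenius unless stated otherwise.

Put $G=W^TW$, $Q=WW^T$ and $\Delta=A-G$. The population risk and its zero set are
\[
\R(W)=\mathbb E(y-\hat y)^2=(\tr\Delta)^2+2\|\Delta\|^2,
\qquad \M=\{W:W^TW=A\}.
\]
For an initialization $W_0$, let $\bar W$ be a nearest point of $\M$, and set $E=W_0-\bar W$ and $d=\|E\|$. The smallest normalized overlap with the teacher, and its logarithmic size, are
\[
\sigma=\min\{|W_0x|:x\in\ran A,\ x^TAx=1\},
\qquad \ell=\max\{1,\log(1/\sigma)\}.
\]
Thus $\sigma>0$ exactly when the student--teacher overlap matrix has rank $p^*$.

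\section{Gradient flow}

With a convenient unit of time, the dynamics is
\begin{equation}\label{eq:flow}
\dot W=-\tfrac18\nabla\R(W)=W(A+c)-QW,\qquad c(t)=\tfrac12\tr\Delta_t,
\end{equation}
where scalars stand for multiples of the identity. It is invariant under $(A,W,t)\mapsto(sA,\sqrt s\,W,t/s)$, so we may normalize any one eigenvalue of $A$ to be $1$.

\paragraph{Linear form of the dynamics}
For $\lambda\ge0$ define
\[
\phi_t(\lambda)=\exp\Big(\lambda t+\int_0^tc\Big),\qquad
\psi_t(\lambda)=2\int_0^t\phi_s(\lambda)^2\,ds,\qquad
K_t=I+W_0\psi_t(A)W_0^T .
\]
The next lemma is the Riccati solution of \cite{yan,martin}, written for the weights.

\begin{lemma}\label{lem:lin}
Let $\dot M=-QM$ with $M_0=I$. Then
\begin{equation}\label{eq:lin}
W_t=M_tW_0\phi_t(A),\qquad M^{-T}=MK,\qquad \frac{d}{dt}M^{-T}=\tfrac12M\dot K.
\end{equation}
Both $M_t$ and $M_tW_0\psi_t(A)^{1/2}$ have operator norm at most $1$.
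\end{lemma}

\begin{proof}
Both sides of the first identity solve $\dot X=X(A+c)-QX$ with $X_0=W_0$. Hence $\frac d{dt}(M^{-1}M^{-T})=2M^{-1}QM^{-T}=\dot K$, so $MKM^T=I$. This gives the second identity and the norm bounds. Finally, $\frac d{dt}M^{-T}=QM^{-T}=\frac12M\dot K$.
\end{proof}

\paragraph{Convergence}
A bounded gradient trajectory of a real-analytic function converges to a critical point \cite{loj}. Since $\R$ has compact sublevel sets, $W_\infty=\lim W_t$ always exists. At a critical point $G(A+c-G)=0$, so $G=\Pi(A+c)$, where $\Pi$ projects onto $\ran G$. Taking traces gives $(2+\rank G)c=\tr((I-\Pi)A)\ge0$. Thus $\lim c(t)\ge0$, and for every initialization l'H\^opital's rule gives
\begin{equation}\label{eq:ratio}
\psi_t(\lambda)\to\infty,\qquad \psi_t(\lambda')/\psi_t(\lambda)\to0\qquad(0\le\lambda'<\lambda).
\end{equation}
The following estimate is proved in Appendix~\ref{app:risk}.

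\begin{lemma}\label{lem:risk}
If $\sigma>0$, then $\int_0^\infty\R(W_t)\,dt\le16\,\ell\,d^2$. In particular, $W_\infty\in\M$.
\end{lemma}

When $\sigma>0$ we therefore have $c\to0$ and $\lambda\psi_t(\lambda)/\phi_t(\lambda)^2\to1$ for $\lambda>0$. Consequently
\begin{equation}\label{eq:limit}
\sqrt{\lambda\psi_t(\lambda)}\;M_tW_0e\to W_\infty e\qquad\text{if }Ae=\lambda e,\ \lambda>0 .
\end{equation}
When $\sigma=0$, the rank of $W_tP$ stays below $p^*$ and the flow cannot reach $\M$. The quantities we study are
\[
\gamma(W_0)=\frac{\|W_\infty-W_0\|}{d},\qquad
\Gamma=\sup\{\gamma(W_0):W_0\notin\M,\ \sigma>0\}.
\]
The nearest-solution rule is the statement $\gamma=1$.

\section{Results}

We first keep the teacher orthonormal and let the initialization vary (Section~\ref{sec:flat}). We then treat all teachers (Section~\ref{sec:general}) and ask how exceptional the bad initializations are (Section~\ref{sec:log}).

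\subsection{Orthonormal teacher}\label{sec:flat}

\begin{theorem}\label{thm:flat}
Let $A$ be a multiple of $P$.
\begin{enumerate}
\item[(i)] $\Gamma\le\sqrt5$.
\item[(ii)] If $\sigma>0$ and $W_0W_0^T$ commutes with $W_0PW_0^T$, then $W_\infty$ is the nearest solution.
\item[(iii)] If $p>p^*$, then $\Gamma>1$.
\end{enumerate}
\end{theorem}

Part (ii) contains the rule of \cite{bocchi}, where $W_0W_0^T\propto I$. The idea behind (i), and behind the upper bound in Theorem~\ref{thm:main}, is to follow a vector under $M^{-T}$ instead of $M$. After normalization it reaches a column of $W_\infty$, and its velocity is explicit.

\begin{proof}
Normalize $A=P$. The singular value decomposition of $W_0P$ gives an orthonormal basis $(e_i)$ of $\ran A$, orthonormal vectors $s_i\in\mathbb R^p$ and numbers $\rho_i>0$ such that
\[
W_0e_i=\rho_is_i,\qquad W_0^Ts_i=\rho_ie_i+\xi_i,\qquad \xi_i\in\ker A .
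\]
For $W\in\M$ we have $\|W-W_0\|^2=\|W_0\|^2+p^*-2\sum_i\rho_i\langle We_i,s_i\rangle$. Hence $\bar We_i=s_i$. If $\vartheta_i$ is the angle between $W_\infty e_i$ and $s_i$, then
\begin{equation}\label{eq:excess}
\|W_\infty-W_0\|^2=d^2+2\sum_i\rho_i(1-\cos\vartheta_i),\qquad
d^2\ge\sum_i\big[(\rho_i-1)^2+|\xi_i|^2\big].
\end{equation}

(i) Fix $i$ and drop the index. Put
\[
a=(1+\rho^2\psi_t(1))^{-1/2},\qquad h=a\,\psi_t(0)^{1/2},\qquad
z=aM^{-T}s,\qquad b=\psi_t(0)^{1/2}MW_0\xi .
\]
By \eqref{eq:lin}, $z=aM[s+\rho\psi_t(1)W_0e+\psi_t(0)W_0\xi]$. Thus $z_0=s$, and $z_t\to W_\infty e$ by \eqref{eq:ratio} and \eqref{eq:limit}. In $\dot z=\dot aMKs+\frac a2M\dot Ks$ the multiples of $Ms$ cancel, and we find
\[
\dot z=\dot h\,b,\qquad |b|\le|\xi|,\qquad |z|^2=1+h^2|\xi|^2,\qquad \langle z,b\rangle=h|\xi|^2 .
\]
The component of $b$ orthogonal to $z$ therefore has norm at most $|\xi|/|z|$. So the direction of $z$ moves with speed at most $|\frac d{dt}\arctan(h|\xi|)|$.

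The derivative of $h^2$ has the sign of $1+\rho^2(\psi_t(1)-e^{2t}\psi_t(0))$, which decreases in $t$. Hence $h$ rises from $0$ and then falls back to $0$. Also $h\le1/\rho$. The direction of $z$ thus travels a total angle of at most $2\arctan(|\xi|/\rho)$, and
\[
2\rho(1-\cos\vartheta)\le\frac{4\rho|\xi|^2}{\rho^2+|\xi|^2}\le4\big[(\rho-1)^2+|\xi|^2\big].
\]
The last step is Cauchy--Schwarz: $(\rho^2+|\xi|^2)(|\xi|^2+(\rho-1)^2)\ge|\xi|^2(\rho+|\rho-1|)^2\ge\rho|\xi|^2$. Summing in \eqref{eq:excess} proves (i).

(ii) We can choose the $s_i$ as common eigenvectors of the two matrices, and hence of every $K_t$. Then $\frac d{dt}M^{-T}s_i$ is parallel to $M^{-T}s_i$ by \eqref{eq:lin}, so $\vartheta_i=0$.

(iii) Take a unit vector $\xi\in\ker A$, and let the nonzero rows of $W_0$ be $e_1+\xi,\ \xi,\ e_2,\dots,e_{p^*}$. The columns $w=W_te_1$ and $w'=W_t\xi$ remain a basis of the first coordinate plane, and
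\[
\dot w=(1+c-|w|^2)w-\langle w,w'\rangle w',\qquad
\tfrac d{dt}\langle w,w'\rangle=(1+2c-2|w|^2-2|w'|^2)\langle w,w'\rangle .
\]
Hence $w$ turns strictly in one direction. The vector $z$ associated with $e_1$ satisfies $\langle z,w\rangle=a\phi_t(1)>0$, agrees with $w$ at $t=0$ and $t=\infty$, and travels an angle of at most $\pi/2$. So the total rotation of $w$ lies in $(0,\pi/2]$, and $\gamma>1$ by \eqref{eq:excess}.
\end{proof}

\subsection{General teacher}\label{sec:general}

Define
\[
\kappa=\max_{1\le k\le m}\ \frac{\mu_k+\mu_{k+1}+\dots+\mu_m}{\mu_k},
\]
where each eigenvalue is counted once, whatever its multiplicity. Up to a factor of two, $\kappa$ is the largest number of distinct eigenvalues in an interval $(\mu/2,\mu]$.

\begin{theorem}\label{thm:main}
For every teacher, every $p\ge p^*$ and every $N>p^*$,
\[
\sqrt{2\kappa-1}\ \le\ \Gamma\ \le\ 4\sqrt\kappa+22 .
\]
Moreover, for each $\varepsilon>0$ we have $\Gamma\le(2+\varepsilon)\sqrt\kappa+C_\varepsilon$, with $C_\varepsilon$ depending only on $\varepsilon$.
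\end{theorem}

For example, a geometric spectrum $\mu_j=q^j$ has $\kappa\le1/(1-q)$, so $\Gamma$ stays bounded although the condition number grows exponentially with $p^*$. A power law $\mu_j=j^{-a}$, $1\le j\le p^*$, has $2^{-a-1}p^*\le\kappa\le p^*$, so $\Gamma$ is of order $\sqrt{p^*}$. The proof is in Appendices~\ref{app:upper} and~\ref{app:cascade}. We describe its two mechanisms here.

\paragraph{The cascade}
Suppose that the student has learned every feature except the strongest, and that its remaining neuron is almost zero. Before that neuron can grow, the neuron holding the second feature can lower the risk by moving to the first. This frees the second feature for the neuron holding the third, and so on. The idle neuron ends up with the weakest feature. The nearest solution would have changed one neuron, but the flow changes all of them. An orthonormal teacher admits no such cascade, since a neuron gains nothing by moving between features of equal strength.

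\paragraph{Why nothing worse happens}
Fix an eigenvalue $\lambda$. We show that the singular values of $E$ below $\sqrt\lambda/2$ act perturbatively on its eigenspace, for all time. Each larger singular value spoils at most one direction of the eigenspace, at a cost of order $\lambda$ in squared distance. A singular value $s$ of $E$ therefore costs at most a constant times the sum of the distinct eigenvalues below $4s^2$, which is $O(\kappa s^2)$.

\paragraph{Orthonormal students}
Making the initial student orthonormal does not prevent the cascade.

\begin{proposition}\label{prop:orth}
Let $p=p^*=m$. The supremum of $\gamma^2$ over initializations with $W_0W_0^T=I/p^*$ and $\sigma>0$ is at least
\[
\frac{1+\tr A}{\mu_1+1/p^*+\sum_{j\ge2}\big(\sqrt{\mu_j}-1/\sqrt{p^*}\big)^2}.
\]
\end{proposition}

This expression tends to $p^*$ as the eigenvalues approach $1/p^*$. A teacher with independent $\mathcal N(0,1/(p^*N))$ weights has simple positive eigenvalues almost surely, and they approach $1/p^*$ as $N\to\infty$ at fixed $p^*$. Such a teacher is asymptotically orthonormal, yet its worst-case ratio is of order $\sqrt{p^*}$. The initializations that attain this are correlated with the teacher.

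\subsection{The price of a long cascade}\label{sec:log}

Theorem~\ref{thm:main} gives $\|W_\infty-W_t\|\le\Gamma\operatorname{dist}(W_t,\M)$ for all $t$, so $W_\infty$ depends continuously on $W_0$ where $\sigma>0$. Cascades therefore occur on open sets of initializations. For well-conditioned teachers, these sets lie very close to $\{\sigma=0\}$.

\begin{theorem}\label{thm:log}
Let $\chi=\mu_1/\mu_m$. Every $W_0\notin\M$ with $\sigma>0$ satisfies
\[
\gamma(W_0)\le17\,\chi\,\ell^{1/4},\qquad \ell=\max\{1,\log(1/\sigma)\}.
\]
Conversely, for every $n\ge24$ there are a teacher with $p^*=2n$ and $\chi\le2$, and an initialization, such that $\gamma\ge\sqrt n/8$ and $\ell\le Cn^2$, where $C$ is universal.
\end{theorem}

The proof is in Appendix~\ref{app:log}. At bounded $\chi$, a large ratio $\gamma$ thus needs an overlap that is exponentially small in $\gamma^4$, and this order is attained.

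A little noise excludes such overlaps. If the entries of an arbitrary $n\times n$ matrix are perturbed by independent $\mathcal N(0,\zeta^2)$ variables, its smallest singular value is below $s$ with probability at most $2.35\sqrt n\,s/\zeta$ \cite{sst}. Perturb any initialization in this way, and apply the bound to its first $p^*$ rows restricted to $\ran A$. With probability at least $1-\delta$,
\[
\gamma\le17\chi\,\max\Big\{1,\ \log\frac{2.35\sqrt{p^*\mu_1}}{\delta\zeta}\Big\}^{1/4}.
\]

\section{Discussion}

The two orthogonality assumptions of \cite{bocchi} have different roles. Orthonormality of the student makes the nearest-solution rule exact, and removing it costs a factor of at most $\sqrt5$. Orthonormality of the teacher keeps that factor bounded, because it makes the eigenvalues exactly equal. Splitting them by any amount allows the worst-case ratio to grow like $\sqrt{p^*}$. Overparameterization changes the worst case by at most a universal factor.

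The proofs apply unchanged to symmetric matrix factorization, where $\R=2\|\Delta\|^2$ and $c=0$. They do not cover SGD at a fixed learning rate. We also do not determine the best constants: $\sqrt5$ need not be optimal, and for large $\kappa$ our two bounds differ by a factor $\sqrt2$.

\begin{thebibliography}{99}\small
\bibitem{bocchi} D. Bocchi, T. Regimbeau, C. Lucibello, L. Saglietti and C. Cammarota, ``Escape dynamics and implicit bias of one-pass SGD in overparameterized quadratic networks,'' arXiv:2604.03068.
\bibitem{oymak} S. Oymak and M. Soltanolkotabi, ``Overparameterized nonlinear learning: Gradient descent takes the shortest path?,'' arXiv:1812.10004.
\bibitem{gupta} C. Gupta, S. Balakrishnan and A. Ramdas, ``Path length bounds for gradient descent and flow,'' \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{yan} W.-Y. Yan, U. Helmke and J. B. Moore, ``Global analysis of Oja's flow for neural networks,'' \emph{IEEE Trans. Neural Networks} 5, 1994.
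\bibitem{martin} S. Martin, F. Bach and G. Biroli, ``On the impact of overparameterization on the training of a shallow neural network in high dimensions,'' arXiv:2311.03794.
\bibitem{arnaboldi} L. Arnaboldi, F. Krzakala, B. Loureiro and L. Stephan, ``Escaping mediocrity: how two-layer networks learn hard generalized linear models with SGD,'' arXiv:2305.18502.
\bibitem{benarous} G. Ben Arous, M. A. Erdogdu, N. M. Vural and D. Wu, ``Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws,'' arXiv:2508.03688.
\bibitem{cheng} P. Cheng, ``Quotient dynamics, effective curvature, and implicit bias in positive quadratic networks,'' arXiv:2607.25624.
\bibitem{kim} Y.-H. Kim and E. Milman, ``A generalization of Caffarelli's contraction theorem via (reverse) heat flow,'' arXiv:1002.0373.
\bibitem{tanana} A. Tanana, ``Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map,'' arXiv:1709.06464.
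\bibitem{loj} S. \L ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.
\bibitem{sst} A. Sankar, D. A. Spielman and S.-H. Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{mirsky} L. Mirsky, ``Symmetric gauge functions and unitarily invariant norms,'' \emph{Quart. J. Math.} 11, 1960.
\bibitem{toda} P. Deift, T. Nanda and C. Tomei, ``Ordinary differential equations and the symmetric eigenvalue problem,'' \emph{SIAM J. Numer. Anal.} 20, 1983.
\bibitem{higham} N. J. Higham, ``Computing the polar decomposition---with applications,'' \emph{SIAM J. Sci. Stat. Comput.} 7, 1986.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Total risk along the trajectory}\label{app:risk}

We prove Lemma~\ref{lem:risk}. Let $e_1,\dots,e_{p^*}$ be an orthonormal eigenbasis of $\ran A$, with eigenvalues $\lambda_i$. For $0<\mu\le\mu_1$, let $U_\mu$ have as columns the vectors $e_i/\sqrt{\lambda_i}$ with $\lambda_i\ge\mu$. By Lemma~\ref{lem:lin}, $Y_\mu=W_tU_\mu$ has full column rank for all $t$. Let $\Pi_\mu$ project onto its range, and define
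\[
\mathcal H=\tr(G-A)-\int_0^{\mu_1}\log\det(Y_\mu^TY_\mu)\,d\mu,
\qquad \tilde A=\int_0^{\mu_1}\Pi_\mu\,d\mu .
\]
The projectors are nested, so $\tilde A$ has the same positive eigenvalues as $A$. From \eqref{eq:flow},
\[
\frac d{dt}\log\det(Y_\mu^TY_\mu)=2\sum_{\lambda_i\ge\mu}(\lambda_i+c)-2\tr(\Pi_\mu Q).
\]
Using $\|\tilde A\|=\|A\|$ and $\|Q\|=\|G\|$, we obtain
\begin{align*}
\dot{\mathcal H}&=2\langle G,A\rangle-2\|G\|^2-2\|A\|^2+2\langle\tilde A,Q\rangle-2c\tr\Delta\\
&=-\|\Delta\|^2-\|\tilde A-Q\|^2-(\tr\Delta)^2\le-\tfrac12\R .
\end{align*}
In terms of the singular values $s$ of $Y_\mu$,
\[
\mathcal H=\|W(I-P)\|^2+\int_0^{\mu_1}\sum_s(s^2-1-2\log s)\,d\mu\ \ge\ 0 .
\]
At time zero each $s\ge\sigma$. The summand is at most $3(s-1)^2$ if $s\ge\frac12$, and at most $2\log(1/\sigma)$ otherwise. In both cases it is at most $8\ell(s-1)^2$.

Singular values are $1$-Lipschitz from the Frobenius norm to the Euclidean norm \cite{mirsky}, and $\bar WU_\mu$ has orthonormal columns. So $\sum_s(s-1)^2\le\|EU_\mu\|^2$. Finally, $\int\|EU_\mu\|^2d\mu=\|EP\|^2$ and $W_0(I-P)=E(I-P)$. Thus $\mathcal H_0\le8\ell d^2$, and the lemma follows. \qed

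\subsection{Upper bound for a general teacher}\label{app:upper}

Assume $\sigma>0$. Fix $\theta\in(0,1)$ and put $L=1+2/(1-\theta^2)$.

\begin{lemma}\label{lem:key}
Let $e$ be a unit eigenvector of $A$ with eigenvalue $\lambda>0$. Suppose that $v\in\mathbb R^p$ satisfies $W_0^Tv=\lambda e+\xi$, where $\xi$ lies in the span of the eigenvectors with eigenvalues at most $\theta^2\lambda$. Then
\[
|W_\infty e-v|\le|W_0e-v|+L|\xi|/\sqrt\lambda .
\]
\end{lemma}

\begin{proof}
Normalize $\lambda=1$. Put $a=(1+\psi_t(1))^{-1/2}$, $h_t(\nu)=a\,\psi_t(\nu)^{1/2}$ and
\[
z=aM^{-T}v=aM\big[v+\psi_t(1)W_0e+W_0\psi_t(A)\xi\big].
\]
Then $z_0=v$, and $z_t\to W_\infty e$ by Lemma~\ref{lem:lin}, \eqref{eq:ratio} and \eqref{eq:limit}. Since $\frac a2\dot\psi_t(1)=-\dot a(1+\psi_t(1))$, equation \eqref{eq:lin} gives
\[
\dot z=-\dot a\,M(W_0e-v)+MW_0\psi_t(A)^{1/2}\,\dot h_t(A)\xi .
\]
The function $a$ decreases from $1$ to $0$. By the norm bounds of Lemma~\ref{lem:lin}, it suffices to show that
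\begin{equation}\label{eq:length}
\int_0^\infty\sup_{0\le\nu\le\theta^2}|\dot h_t(\nu)|\,dt\le L .
\end{equation}
Use the clock $u=\log(1+\psi_t(1))$, with inverse $t(u)$, and put $k(u)=e^{-(1-\nu)t(u)}$. Since $\dot\psi_t(\nu)=k^2\dot\psi_t(1)$,
\[
h^2=\int_0^ue^{-(u-s)}k(s)^2ds,\qquad
2h\frac{dh}{du}=e^{-u}k(u)^2-\int_0^ue^{-(u-s)}\big[k(s)^2-k(u)^2\big]ds .
\]
As $k$ decreases from $1$, we have $h\ge k(u)\sqrt{1-e^{-u}}$ and $k(s)^2-k(u)^2\le2k(s)[k(s)-k(u)]$. Cauchy--Schwarz now yields
\[
\Big|\frac{dh}{du}\Big|\le\frac{e^{-u}}{2\sqrt{1-e^{-u}}}+\Big(\int_0^ue^{-(u-s)}[k(s)-k(u)]^2ds\Big)^{1/2}.
\]
The first term has integral $1$. For the second, put $\beta(w)=t'(w)e^{-(1-\theta^2)t(w)}$, which does not depend on $\nu$. Then $k(s)-k(u)\le\int_s^u\beta$ and $\int_0^\infty\beta=1/(1-\theta^2)$. By Minkowski's integral inequality the second term is at most $\int_0^ue^{-(u-w)/2}\beta(w)\,dw$, whose integral over $u$ is $2/(1-\theta^2)$. This proves \eqref{eq:length}.
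\end{proof}

\paragraph{One eigenspace}
Fix $\lambda=\mu_j$. Split the singular value decomposition of $E$ as $E=E'+E''$, where $E''$ contains the $k_j$ singular values larger than $\theta^2\sqrt\lambda$. Let $T$ be the spectral projector of $A$ onto eigenvalues larger than $\theta^2\lambda$, and let $\mathcal V=\bar W(\ran T)$. For $v\in\mathcal V$,
\[
\bar W^Tv\in\ran T,\qquad|\bar W^Tv|\ge\theta\sqrt\lambda\,|v|,\qquad |E'^Tv|\le\theta^2\sqrt\lambda\,|v| .
\]
So $\bar W^T+TE'^T$ is a bijection from $\mathcal V$ to $\ran T$. For each $e$ in the eigenspace of $\lambda$, let $v=v(e)\in\mathcal V$ solve
\[
\bar W^Tv+TE'^Tv=\lambda e .
\]
Since $\bar W^T(v-\bar We)=-TE'^Tv$, we get
\begin{equation}\label{eq:v}
|v-\bar We|\le\frac{|TE'^Tv|}{\theta\sqrt\lambda},\qquad
|E'^Tv|\le\frac{|E^T\bar We|}{1-\theta}.
\end{equation}
The second bound follows from the first, through $|E'^Tv|\le|E'^T\bar We|+\theta|E'^Tv|$.

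Call $e$ \emph{good} if $E''^Tv(e)=0$. As $v(e)$ is linear in $e$, the good vectors form a subspace of codimension at most $k_j$ in the eigenspace. For a good unit vector, $W_0^Tv=\lambda e+(I-T)E'^Tv$. Lemma~\ref{lem:key} and \eqref{eq:v} give
\begin{align*}
|(W_\infty-W_0)e|&\le2|Ee|+\frac{2|TE'^Tv|}{\theta\sqrt\lambda}+\frac{L|(I-T)E'^Tv|}{\sqrt\lambda}\\
&\le2|Ee|+D_\theta\frac{|E^T\bar We|}{\sqrt\lambda},
\qquad D_\theta=\frac{\sqrt{4/\theta^2+L^2}}{1-\theta}.
\end{align*}
Every unit vector of the eigenspace satisfies $|(W_\infty-W_0)e|\le|Ee|+2\sqrt\lambda$.

\paragraph{Summing over eigenspaces}
Choose an orthonormal eigenbasis of $\mathbb R^N$ in which, for each $j$, all but at most $k_j$ vectors with eigenvalue $\mu_j$ are good. On $\ker A$ we have $W_\infty-W_0=-E$. The vectors $\bar We/\sqrt\lambda$ with $\lambda>0$ are orthonormal. The triangle inequality therefore gives
\[
\|W_\infty-W_0\|\le(2+D_\theta)d+2\Big(\sum_jk_j\mu_j\Big)^{1/2}.
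\]
If $s_i$ are the singular values of $E$, the definition of $\kappa$ gives
\[
\sum_jk_j\mu_j=\sum_i\ \sum_{j:\,\mu_j<s_i^2/\theta^4}\mu_j\le\frac{\kappa d^2}{\theta^4}.
\]
Hence $\Gamma\le2\theta^{-2}\sqrt\kappa+2+D_\theta$. At $\theta^2=\frac12$ we have $L=5$ and $D_\theta<20$. Taking $\theta$ close to $1$ gives the last assertion of Theorem~\ref{thm:main}. \qed

\subsection{Construction of the cascade}\label{app:cascade}

The motion of a subspace toward larger eigenvalues is the sorting mechanism of subspace iteration and of the Toda flow \cite{toda}. We need to follow the individual neurons during this motion.

\paragraph{Initial weights}
Zero rows stay zero, so we may take $p=p^*$. Choose eigenvalues $\nu_1>\dots>\nu_n>\nu_{n+1}=0$ of $A$, with unit eigenvectors $e_1,\dots,e_{n+1}$. Let $B\in\mathbb R^{p^*\times N}$ have rows
\[
b_j=e_{j+1}+\epsilon_je_j\qquad(1\le j\le n,\ 0\le\epsilon_j\le1),
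\]
followed by eigenvectors that complete $e_1,\dots,e_n$ to an orthonormal basis of $\ran A$. For a positive nondecreasing function $g$ on $[0,\infty)$, set
\[
W_0=\big(Bg(A)^{-1}B^T\big)^{-1/2}B .
\]
This depends continuously on the $\epsilon_j$. On $\ran A$, the matrix $B$ consists of an identity block and a bidiagonal block of determinant $\prod_j\epsilon_j$. So $\sigma>0$ when all $\epsilon_j>0$.

\paragraph{A moving frame}
Put $\omega_t=1/g+\psi_t$ and $g_t=\phi_t^2/\omega_t$. Then
\[
g_0=g,\qquad \dot\omega_t=2g_t\omega_t,\qquad \dot g_t=2g_t(\lambda+c-g_t).
\]
The formula $1/g_t=1/(g\phi_t^2)+2\int_0^t(\phi_s/\phi_t)^2ds$ shows that $g_t(\lambda)$ is nondecreasing in $\lambda$.

Let $F=W_tg_t(A)^{-1/2}=MW_0\omega_t(A)^{1/2}$. Since $W_0g(A)^{-1}W_0^T=I$, Lemma~\ref{lem:lin} and \eqref{eq:flow} give
\begin{equation}\label{eq:F}
FF^T=I,\qquad \dot F=Fg_t(A)(I-F^TF),\qquad G_t\preceq g_t(A).
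\end{equation}
The row space of $F$ is spanned by the completing eigenvectors and by the normalizations of $\omega_t(A)^{1/2}b_j$, namely
\begin{equation}\label{eq:alpha}
f_j=\cos\alpha_j\,e_{j+1}+\sin\alpha_j\,e_j,\qquad
\tan\alpha_j=\epsilon_j\sqrt{\frac{\omega_t(\nu_j)}{\omega_t(\nu_{j+1})}}
=\epsilon_je^{(\nu_j-\nu_{j+1})t}\sqrt{\frac{g_t(\nu_{j+1})}{g_t(\nu_j)}} .
\end{equation}
Each $\alpha_j$ is nondecreasing in $t$, with $\tan\alpha_j(0)\le\epsilon_j$. If $\epsilon_j>0$, then $\alpha_j\to\pi/2$ by \eqref{eq:ratio}.

Call the trajectory \emph{$\delta$-ordered} if for each $j<n$ there is a time $T_j$ at which $\cos\alpha_j\le\delta$ and $\sin\alpha_{j+1}\le\delta$. In words, each move is almost finished before the next has begun.

\begin{lemma}\label{lem:cascade}
If all $\epsilon_j>0$ and the trajectory is $\delta$-ordered with $\delta\le\frac14$, then
\[
|\langle W_\infty e_j,W_0e_j\rangle|\le(8\delta+\epsilon_j)\sqrt{\nu_j\,g(\nu_j)}\qquad(1\le j\le n).
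\]
\end{lemma}

\begin{proof}
The Gram matrix of the $f_j$ is tridiagonal. Its off-diagonal entries $\cos\alpha_j\sin\alpha_{j+1}$ are at most $\delta$ at all times, so its eigenvalues are at least $\frac12$.

Put $z_j=Ff_j$. By \eqref{eq:F}, $\dot z_j=F\dot f_j$, whose norm is that of the projection of $\dot f_j$ onto the span of $f_1,\dots,f_n$. Thus
\[
|\dot z_j|\le2|\langle f_{j-1},\dot f_j\rangle|+2|\langle f_{j+1},\dot f_j\rangle|,
\]
where terms with an index outside $1,\dots,n$ are omitted. Splitting each integral at $T_j$ gives
\[
\int\cos\alpha_j\,|d\sin\alpha_{j+1}|\le2\delta,\qquad
\int\sin\alpha_{j+1}\,|d\cos\alpha_j|\le2\delta .
\]
Hence $|z_j(\infty)-z_j(0)|\le8\delta$. Since $f_j\to e_j$ and $g_t(\nu_j)\to\nu_j$, we have $z_j(\infty)=W_\infty e_j/\sqrt{\nu_j}$. Finally, $W_0e_j=\sqrt{g(\nu_j)}F_0e_j$ and $\langle z_j(0),F_0e_j\rangle=\sin\alpha_j(0)\le\epsilon_j$.
\end{proof}

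\paragraph{Ordering the moves}
For every $\delta>0$ there is a $\delta$-ordered trajectory with all $\epsilon_j\in(0,\delta]$. Start with $\epsilon_1$ small and positive and the other parameters zero. Suppose that $\epsilon_1,\dots,\epsilon_j$ have been made positive, with $j<n$. Then $\alpha_j\to\pi/2$ and $\alpha_{j+1}\equiv0$, so both required inequalities hold strictly at some time $T_j$. By continuous dependence on the initial data, a sufficiently small $\epsilon_{j+1}>0$ preserves all the strict inequalities obtained so far. This completes the induction.

\paragraph{Proof of the lower bounds}
Let $\delta\to0$. Then $W_0$ tends to the matrix whose first $n$ rows are $\sqrt{g(\nu_{j+1})}\,e_{j+1}$ and whose other rows are $\sqrt{g(\lambda)}\,e$, for the completing eigenpairs $(\lambda,e)$. Summing over the columns $e_1,\dots,e_{n+1}$ and using Lemma~\ref{lem:cascade},
\begin{equation}\label{eq:lower}
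\liminf_{\delta\to0}\|W_\infty-W_0\|^2\ge\sum_{j=1}^n\big[\nu_j+g(\nu_{j+1})\big].
\end{equation}
To bound $d$, compare with the solution that has $\sqrt{\nu_1}\,e_1$ as row $n$ and keeps the directions of all the other rows.

For Theorem~\ref{thm:main}, take $(\nu_1,\dots,\nu_n)=(\mu_k,\dots,\mu_m)$, with $k$ attaining $\kappa$, and $g(\lambda)=\max\{\lambda,\eta\}$ with $0<\eta<\mu_m$. Then $\lim d^2\le\mu_k+\eta$, while the right side of \eqref{eq:lower} is $(2\kappa-1)\mu_k+\eta$. Letting $\eta\to0$ gives $\Gamma^2\ge2\kappa-1$.

For Proposition~\ref{prop:orth}, use all $p^*$ eigenvalues and $g\equiv1/p^*$, so that $W_0W_0^T=I/p^*$. The right side of \eqref{eq:lower} is $1+\tr A$, and $\lim d^2$ is at most the stated denominator. \qed

\subsection{Dependence on the smallest overlap}\label{app:log}

We prove Theorem~\ref{thm:log}. Normalize the positive eigenvalues to lie in $[1,\chi]$. If $d>\|\bar W\|/8$, then $\|W_\infty-W_0\|\le d+2\|\bar W\|\le17d$. So assume $d\le\|\bar W\|/8$.

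\paragraph{The initial transient}
Let $E_t=W_t-\bar W$. The identity $E_t^TW_t+W_t^TE_t=E_t^TE_t-\Delta$ gives
\[
\frac d{dt}\|E_t\|^2=\langle\Delta+c,\,E_t^TE_t-\Delta\rangle\le-\tfrac12\R+(\chi+c)\|E_t\|^2 .
\]
We remove $c$ using
\[
\frac d{dt}\log\|W\|=c+\frac{\langle G,\Delta\rangle}{\|W\|^2},\qquad
-\langle G,\Delta\rangle=\|\Delta\|^2-\langle A,\Delta\rangle\le\R+\tfrac14\chi\|\bar W\|^2 .
\]
As long as $\|E_t\|\le\|\bar W\|/3$, we have $\frac23\le\|W_t\|/\|\bar W\|\le\frac43$ and $\|E_t\|\le\|W_t\|/2$. Therefore
\[
\frac d{dt}\frac{\|E_t\|^2}{\|W_t\|}\le\frac{-\frac14\R+2\chi\|E_t\|^2}{\|W_t\|}.
\]
For $t\le\tau=1/(2\chi)$, Gronwall's inequality gives $\|E_t\|^2+\frac14\int_0^t\R\le6d^2$. Since $\sqrt6/8<1/3$, the condition on $\|E_t\|$ holds on all of $[0,\tau]$. The risk is nonincreasing, so
\begin{equation}\label{eq:transient}
\|E_\tau\|^2\le6d^2,\qquad \R(W_\tau)\le48\chi d^2 .
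\end{equation}

\paragraph{An approximate projection onto $\M$}
Let $(\lambda_i,e_i)$ be orthonormal eigenpairs spanning $\ran A$. Put $R_i=\lambda_i(\lambda_i+Q)^{-1}$, $w_i=We_i$, $\bar w_i=\bar We_i$, and
\[
\Phi(W)=\sum_i\big(\lambda_i-2\langle R_iw_i,\bar w_i\rangle\big).
\]
The map $w_i\mapsto2R_iw_i$ is a weighted analogue of the inverted Newton step for the polar factor \cite{higham}. It fixes the columns of every solution, so $\Phi(W)=\frac12\|W-\bar W\|^2$ on $\M$. We claim that
\begin{equation}\label{eq:Phi}
\Phi(W_t)\le\|E_t\|^2+\tfrac14\|\Delta_t\|^2,\qquad
\Big|\frac d{dt}\Phi(W_t)\Big|\le2\chi^{3/2}\|\dot W_t\|\,\|\Delta_t\| .
\end{equation}

For the first bound, $R_i\preceq I$ gives
\[
2\langle R_iw_i,\bar w_i\rangle\ge\langle R_i\bar w_i,\bar w_i\rangle+\langle R_iw_i,w_i\rangle-|E_te_i|^2 .
\]
For $s\ge0$ and $\lambda\ge1$ we have $\frac{\lambda}{\lambda+s}\ge\frac34-\frac s{4\lambda}$ and $\frac{\lambda s}{\lambda+s}\ge\frac{\lambda+s}4-\frac{(s-\lambda)^2}4$. Apply the first inequality to $Q$ and the second to $G$, noting that $\langle R_iw_i,w_i\rangle=\lambda_ie_i^TG(\lambda_i+G)^{-1}e_i$. The $i$-th term of $\Phi$ is then at most
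\[
|E_te_i|^2+\tfrac14\big(\bar w_i^TQ\bar w_i/\lambda_i-e_i^TGe_i\big)+\tfrac14|\Delta e_i|^2 .
\]
The middle brackets sum to at most $\tr Q-\tr(GP)=\|E_t(I-P)\|^2$. This proves the first bound.

For the second, $\dot WW^T$ is symmetric, so $\dot Q=2\dot WW^T$. Hence
\[
\frac d{dt}(R_iw_i)=R_i\dot W\big[I-2G(\lambda_i+G)^{-1}\big]e_i=R_i\dot Wu_i,
\qquad u_i=(\lambda_i+G)^{-1}\Delta e_i .
\]
We have $\sum_i|u_i|^2\le\|\Delta\|^2$. Also $R_i\bar w_i=Ve_i$, where $V=\int_0^\infty e^{-sQ}\bar WAe^{-sA}ds$ has operator norm at most $\chi^{3/2}$. So $\dot\Phi=-2\sum_i\langle u_i,\dot W^TVe_i\rangle$ satisfies \eqref{eq:Phi}.

\paragraph{Proof of the upper bound}
By \eqref{eq:flow} and \eqref{eq:transient}, $\int_\tau^\infty\|\dot W\|^2dt=\R(W_\tau)/8\le6\chi d^2$. By Lemma~\ref{lem:risk}, $\int_0^\infty\|\Delta\|^2dt\le8\ell d^2$. Integrating \eqref{eq:Phi} from $\tau$ and applying Cauchy--Schwarz,
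\[
\tfrac12\|W_\infty-\bar W\|^2\le\big(6+6\chi+2\chi^{3/2}\sqrt{48\chi\ell}\,\big)d^2\le26\chi^2\sqrt\ell\,d^2 .
\]
Thus $\gamma\le9\chi\ell^{1/4}$ in this case.

\paragraph{Optimality of the exponent}
Let $n\ge24$, and let $A$ have simple positive eigenvalues $\mu_j=2-(j-1)/(2n)$, $1\le j\le2n$. Use the construction of Appendix~\ref{app:cascade} with $\nu_j=\mu_j$ for $j\le n$ and $g(\lambda)=\max\{\lambda,1\}$.

We first bound $d$ and the initial risk. The row space of $F_0$ is a hyperplane in $\ran A\oplus\mathbb Re_{n+1}$. Let $\xi$ be its unit normal in that space. Then
\[
\Delta_0=g(A)^{1/2}\xi\xi^Tg(A)^{1/2}-e_{n+1}e_{n+1}^T,
\]
so $|\tr\Delta_0|\le1$, $\|\Delta_0\|^2\le5$ and $\R(W_0)\le11$. Let $O$ be the reflection that exchanges $e_{n+1}$ and $\xi$, or the identity if they coincide. Then $F_0OA^{1/2}\in\M$, and
\[
W_0-F_0OA^{1/2}=F_0e_{n+1}e_{n+1}^T+F_0(I-O)A^{1/2}.
\]
Hence $d\le1+2\sqrt2<4$.

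Next we control the speed of each move. At all times $\|\Delta_t\|^2<6$ and $G_t\preceq g_t(A)$. So fewer than $24$ indices have $g_t(\mu_j)<\frac12$. By monotonicity in $\lambda$, it follows that $g_t(\nu_j)\ge\frac12$ for all $j\le n$. For $j<n$, the ratio $r=g_t(\nu_{j+1})/g_t(\nu_j)\le1$ starts above $\frac12$ and satisfies
\[
\frac d{dt}\log r=2g_t(\nu_j)(1-r)-\frac1n\ge1-r-\frac1n .
\]
It therefore stays above $\frac12$, and \eqref{eq:alpha} gives
\[
\tfrac12\epsilon_je^{t/(2n)}\le\tan\alpha_j\le\epsilon_je^{t/(2n)}\quad(j<n),
\qquad \tan\alpha_n\le\epsilon_ne^{2t}.
\]
Take $\delta=1/20$ and
\[
\epsilon_j=(\delta^2/2)^j,\quad T_j=2n\log\frac2{\delta\epsilon_j}\quad(j<n),
\qquad \epsilon_n=\delta e^{-2T_{n-1}} .
\]
The trajectory is then $\delta$-ordered. By Lemma~\ref{lem:cascade}, $|(W_\infty-W_0)e_j|\ge(1-9\delta)\sqrt{\nu_j}\ge\frac12$ for every $j\le n$. So $\gamma\ge\sqrt n/8$.

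Finally, $B$ has operator norm at most $2$, and its $n\times n$ bidiagonal block has determinant $\prod_j\epsilon_j$. Hence $\sigma\ge2^{-n-2}\prod_j\epsilon_j$. Since $\sum_j\log(1/\epsilon_j)=O(n^2)$, we obtain $\ell\le Cn^2$. \qed

\end{document}
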